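# Learning invisible observables from random-$XZ$ measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring each qubit randomly in the $X$ or $Z$ basis determines every real pure state. Yet no linear estimator built from such snapshots can see an observable as simple as $Y_1Y_2$. We determine what it costs to learn these invisible observables. For real matrix product states of $n$ qubits and bond dimension $\chi$, estimating local observables to error $\epsilon$ takes $\tilde\Theta(n\chi^2/\epsilon+1/\epsilon^2)$ snapshots. The upper bound is nonasymptotic and needs no injectivity, gap, or regularity assumption. The lower bound holds even for adaptively chosen $XZ$ measurements. Our method also learns every unique gapped ground state of a real local Hamiltonian from polynomially many snapshots. However, doing so in polynomial time is as hard as learning parity with noise, already for a commuting spin chain. Finally, readout errors of rate $\xi$ raise the worst-case cost of $\langle Y_1Y_2\rangle$ to $(1-2\xi)^{-2n}$, up to polynomial factors.

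## I. Introduction

Randomized measurements have become a standard way to extract many properties of a quantum simulator from one dataset [1]. The usual protocol measures each qubit in a random Pauli basis. On some platforms only two of the three bases are convenient. For example, logical qubits in neutral-atom processors are naturally read out in the $X$ or $Z$ basis [2].

Teng *et al.* [3] developed tensor network tomography for such random-$XZ$ measurements and established two contrasting facts. First, every Pauli string containing a $Y$ has infinite shadow norm, so it is *invisible* in the terminology of Ref. [4]. Second, the measurements are tomographically complete on real pure states. Thus $\langle Y_1Y_2\rangle$ is a nonlinear function of the measured distribution, as they illustrate for two qubits.

For many qubits this function is also nonlocal. The marginal on two sites is generally mixed, and the states $(I\pm Y_1Y_2)/4$ have identical $XZ$ statistics. The missing information must therefore come from the other $n-2$ qubits. This raises a natural question: *how many snapshots, and how much computation, does one invisible observable cost?*

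We answer this question for matrix product states (MPS). Given a real model state, we construct a visible surrogate for any real local observable. Its bias is quadratic in the Hellinger error of the model, with a constant independent of $n$. Combining the surrogate with maximum likelihood estimation (MLE) gives the rate $n\chi^2/\epsilon+1/\epsilon^2$, which we prove optimal up to logarithms. For comparison, the fidelity bound of Ref. [3] yields $n\chi^2/\epsilon^4$, asymptotically and with a state-dependent constant. Appendix A discusses related work and the origins of our tools.

Section II introduces the estimator. Section III presents its sample complexity, the application to gapped ground states, and the obstructions from computation and noise. Section IV concludes. The proofs are in Appendices B–F.

## II. Estimating invisible observables

*Dataset and measurements.* A random-$XZ$ snapshot of an $n$-qubit state $\rho$ is a string $s\in S^n$, with $S=\{0,1,+,-\}$, drawn from

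$$P_\rho(s)=2^{-n}\langle s|\rho|s\rangle .$$

We write $\mathbb E_\rho$ for its expectation and compare distributions using

$$\mathrm{TV}(P,Q)=\tfrac12\sum_s|P(s)-Q(s)|,\qquad h^2(P,Q)=\sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2 .$$

Recall that $\mathrm{TV}\le h$ and that $h^2$ is subadditive over independent samples.

Some of our lower bounds allow an *adaptive $XZ$ protocol*. Such a protocol measures the qubits of $N$ copies one at a time, each in the $X$ or $Z$ basis. It may choose the next qubit and its basis using all earlier outcomes.

*MPS prior.* Let $\mathcal M_{n,\chi}$ be the set of real unit vectors with Schmidt rank at most $\chi$ across every cut of the chain. A *$k$-local observable* is a Hermitian operator of norm at most one acting on $k$ qubits, which need not be adjacent. For real states it suffices to treat real symmetric observables, since the imaginary part has zero expectation.

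*Surrogate observables.* Our main tool replaces an observable by a function of one snapshot.

**Theorem 1 (Visible surrogate).** *Let $\phi$ be a real pure state and $O$ a real $k$-local observable. There are functions $f,g:S^n\to\mathbb R$, depending only on $\phi$ and $O$, such that for every density matrix $\rho$:*

1. $|\mathrm{Tr}(\rho O)-\mathbb E_\rho f|\le2\,\mathbb E_\rho g$;
2. $|f|\le 2^k$, $\ \mathbb E_\rho f^2\le2^k$, *and* $\mathbb E_\rho g^2\le k^22^k$;
3. $\mathbb E_\rho g\le k2^k\,\mathrm{TV}(P_\rho,P_\phi)$.

*Moreover, for every real pure state $\psi$,*

$$\big|\langle\psi|O|\psi\rangle-\mathbb E_\psi f\big|\le2^{k+2}\,h^2(P_\psi,P_\phi).\tag{1}$$

*If $\phi$ is an MPS of bond dimension $\chi$, then $f(s)$ and $g(s)$ can be evaluated in $\mathrm{poly}(n,\chi,2^k)$ operations.*

To see the idea, condition on the outcomes outside the support of $O$. The model then predicts a real pure state $u$ on the remaining $k$ qubits. We find a visible operator $T$ with $Tu=Ou$, so that $T$ and $O$ have the same expectation to first order around $u$.

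Item 1 provides a measurable error bar that is valid even for mixed or complex laboratory states. Together, the three items give the stability estimate

$$|\mathrm{Tr}(\rho O)-\langle\phi|O|\phi\rangle|\le(k+1)2^{k+1}\,\mathrm{TV}(P_\rho,P_\phi).\tag{2}$$

Taking $k=n$ recovers the completeness theorem of Ref. [3] and extends its uniqueness to all density matrices.

*Protocol.* We split the snapshots into two parts. On the first, we choose $\phi$ by maximizing the likelihood over a fine net of the model class. On the second, we estimate $\mathbb E f$ by a median of means. The observables can be chosen after the measurements.

## III. Results

### A. Learning local observables

Because the bias in Eq. (1) is quadratic, a fit with $h\sim\sqrt\epsilon$ is enough for accuracy $\epsilon$.

**Theorem 2 (Upper bound).** *Let $\psi\in\mathcal M_{n,\chi}$ and $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the protocol estimates any $M$ given $k$-local observables to error $\epsilon$ using*

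$$N=O\!\left(\frac{2^kn\chi^2}{\epsilon}\log\frac{2^kn\chi}{\epsilon\delta}+\frac{2^k}{\epsilon^2}\log\frac M\delta\right)$$

*random-$XZ$ snapshots.*

The second term is the usual shadow cost of a visible Pauli string of weight $k$. The first term is the price of invisibility, and even a single observable incurs it.

**Theorem 3 (Lower bound).** *There is a constant $c>0$ with the following property. Let $\chi\ge5$, $0<\epsilon\le1/4$, and $\log(n\chi/\epsilon)\le cn$. Suppose an adaptive $XZ$ protocol estimates $\langle Y_1Y_2\rangle$ to error $\epsilon$, with probability at least $2/3$, for every $\psi\in\mathcal M_{n,\chi}$. Then it uses*

$$N\ge c\left(\frac{n\chi^2}{\epsilon\log(n\chi/\epsilon)}+\frac1{\epsilon^2}\right)$$

*copies.*

For fixed $k\geq2$, the two bounds match up to logarithms. One two-qubit correlator can thus require about as many snapshots as the entire state has parameters. Taking $\chi$ exponential in $n$ shows that the cost is exponential if one assumes only reality and purity.

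### B. Learning gapped ground states

The method applies to any class of real states with small covering numbers. When the states are gapped, their local observables also control the fidelity.

**Corollary 1 (Gapped ground states).** *Fix $k$. Let $H=\sum_{i=1}^LH_i$, where the $H_i$ are unknown real $k$-local observables with known supports. Suppose $H$ has a unique ground state $\psi$ and gap at least a known $\gamma\in(0,1]$. Then $\tilde O(L^2/(\gamma\epsilon)^2)$ random-XZ snapshots suffice to output, with probability at least $1-\delta$, a state $\hat\psi$ with $|\langle\hat\psi|\psi\rangle|^2\ge1-\epsilon$.*

Here $\tilde O$ hides logarithms of $L/(\gamma\epsilon\delta)$. The Hamiltonian may be frustrated or nonstoquastic, and its geometry is arbitrary.

These guarantees concern samples only. To address running time, we use *learning parity with noise* (LPN). An LPN sample is $(x,\sigma\cdot x+e)$, where $x\in\mathbb F_2^\kappa$ is uniform and $e$ is an independent bit equal to one with probability $p$. The standard LPN assumption is that, for every constant $p\in(0,1/2)$, no polynomial-time algorithm recovers a uniformly random secret $\sigma$ with nonnegligible probability.

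**Theorem 4 (Computational hardness).** *Under the LPN assumption, neither of the following tasks can be solved in polynomial time with success probability $2/3$.*

*(a) Estimate $\langle Y_1Y_2\rangle$ to error $1/2$ on $\mathcal M_{n,4}$ by an adaptive $XZ$ protocol.*

*(b) Find $z\in\{0,1\}^n$ from random-$XZ$ snapshots of the ground state of the periodic chain*

$$H_z=-\sum_{j=1}^n(-1)^{z_j}\,R\,Y_{j-1}Z_jY_{j+1}R^{\mathsf T},\tag{3}$$

*where $R$ is a suitable fixed, known product of real rotations of qubits 1 and 2.*

The Hamiltonian (3) is real and commuting, with gap 2 and a unique ground state in $\mathcal M_{n,4}$. Theorem 2 finds $z$ from $O(n\log n)$ snapshots. If $Y$ measurements were allowed, ordinary classical shadows would find it efficiently from $O(\log n)$ snapshots. Removing one basis therefore preserves the information but makes it computationally inaccessible.

### C. Learning with measurement noise

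Reference [3] numerically studies independent flips of the outcome bits and leaves their rigorous analysis open. Flips of rate $\xi$ increase the cost of $\langle X_1X_2\rangle$ only by a factor $(1-2\xi)^{-4}$. Invisible observables are far more sensitive.

**Theorem 5 (Readout noise).** *Suppose each outcome bit is flipped independently with known probability $\xi<1/2$, and put $\lambda=(1-2\xi)^n$. For $n,\chi\ge2$, let $N$ be the number of random-$XZ$ snapshots needed to estimate $\langle Y_1Y_2\rangle$ on $\mathcal M_{n,\chi}$ to error $1/2$ with probability $2/3$. Then*

$$\tfrac19\lambda^{-2}\le N\le O\big(\lambda^{-2}\,n\chi^2\log(n\chi/\lambda)\big).$$

For polynomial $\chi$, polynomially many snapshots therefore suffice exactly when $\xi=O(\log n/n)$.

## IV. Discussion and outlook

We have determined the sample cost of invisible local observables for real MPS, up to logarithms. The surrogate step is efficient and can follow any heuristic real fit. Its error bar does not assume that the fit succeeded. By Theorem 4, under the LPN assumption no efficient fitting procedure succeeds on all real MPS.

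Two quantitative questions remain. Our bounds differ by two logarithmic factors, and we do not know whether the factor $2^k$ in the first term of Theorem 2 is optimal. Our lower bounds are also worst-case statements, so they do not conflict with the successful numerics of Ref. [3]. It would be useful to find physical conditions under which invisible observables can be recovered efficiently and at constant noise.

## Appendix A: Relation to previous works

1. *Restricted classical shadows* [3–5] estimate observables in the linear span of the measurement operators. The invisibility of $Y\otimes Y$ is the familiar failure of local tomography in real quantum theory [6]. We quantify what purity recovers outside this span.

2. *State tomography.* Reconstruction of MPS and ground states from marginals [7,8] assumes that the marginals can be measured. Corollary 1 uses the same energy argument but infers the marginals from incomplete measurements. Near-optimal Pauli tomography of general pure states [9] uses all three bases and $\tilde O(2^n/\epsilon)$ copies for infidelity $\epsilon$.

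3. *Local discrimination and certification.* Lemma 2(a) is the real case of the theorem of Walgate *et al.* [10]. Its use for nonorthogonal states follows Ref. [11]. Lemma 2(c) is a real counterpart of the certification theorem of Gupta, He, and O'Donnell [12], whose measurement bases are generally complex even for real targets. Their lower bound also hides the coherence between well-separated product states, an idea that Lemma 5 adapts to adaptive $XZ$ protocols.

4. *Model-assisted estimation.* Comparing conditional states with a classical model underlies the shadow overlap [13] and the postselection-free bounds of Ref. [14]. Sample splitting with a first-order correction is standard in statistics [15]. Our contribution is a correction that uses only visible operators, together with the bound (1).

5. *Hardness from parity.* LPN gives hardness for hidden Markov models [16], noisy stabilizer states [17], and output distributions of circuits with one $T$ gate [18]. Like Ref. [18], we generate noise by a rotation. In Theorem 4 the states have constant bond dimension, and the measurements are noiseless and tomographically complete for them.

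## Appendix B: Visible surrogates

This appendix proves Theorem 1. We first show that $XZ$ snapshots simulate adaptive real measurements with variance at most $2^k$. We then construct the measurements that we need.

A *tree observable* on zero qubits is a real number. On $k$ qubits it is an operator

$$T=e_0e_0^{\mathsf T}\otimes T_0+e_1e_1^{\mathsf T}\otimes T_1,$$

where $e_0,e_1$ is an orthonormal basis of $\mathbb R^2$ and $T_0,T_1$ are tree observables on $k-1$ qubits. For any operator $T$, the $XZ$ shadow estimator [3] is

$$\hat T(s)=\mathrm{Tr}\Big[T\bigotimes_j\big(2|s_j\rangle\langle s_j|-I/2\big)\Big].$$

**Lemma 1 (Variance of tree observables).** *If $T$ is a tree observable on $k$ qubits and $\|T\|\le1$, then $|\hat T|\le2^k$. For every state $\rho$, we have $\mathbb E_\rho\hat T=\mathrm{Tr}(\rho T)$ and $\mathbb E_\rho\hat T^2\le2^k$.*

*Proof.* Put $\mathsf{Op}[F]=2^{-k}\sum_sF(s)|s\rangle\langle s|$, so that $\mathbb E_\rho F=\mathrm{Tr}(\rho\,\mathsf{Op}[F])$. We use induction, the case $k=0$ being trivial.

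Let $V=e_0e_0^{\mathsf T}-e_1e_1^{\mathsf T}$, $T_\pm=(T_0\pm T_1)/2$, and $c(a)=\langle a|V|a\rangle$ for $a\in S$. Then

$$T=I\otimes T_++V\otimes T_-,\qquad \hat T(a,s')=\hat T_+(s')+2c(a)\hat T_-(s').$$

Hence $|\hat T|\le(|\tfrac12+c|+|\tfrac12-c|)2^{k-1}\le2^k$. Since $V=Z\cos\alpha+X\sin\alpha$ for some $\alpha$, the one-qubit map satisfies

$$\mathsf{Op}[1]=I,\qquad\mathsf{Op}[2c]=V,\qquad\mathsf{Op}[4c^2]=2I.$$

It follows that $\mathsf{Op}[\hat T]=T$ and

$$\mathsf{Op}[\hat T^2]=I\otimes\mathsf{Op}[\hat T_+^2+2\hat T_-^2]+V\otimes\mathsf{Op}[2\hat T_+\hat T_-]=\sum_{b}e_be_b^{\mathsf T}\otimes\mathsf{Op}[\hat T_b^2+\hat T_-^2].$$

Finally, $\hat T_-^2\le(\hat T_0^2+\hat T_1^2)/2$, so each block is at most $2\cdot2^{k-1}I$. ∎

**Lemma 2 (Tree constructions).** *Let all vectors be real vectors on $k$ qubits.*

*(a) If $p\perp q$, there is a tree projector $\Pi$ with $\Pi p=p$ and $\Pi q=0$.*

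*(b) If $\|u\|=1$ and $\|v\|\le1$, there is a tree observable $T$ with $Tu=v$ and $\|T\|\le1$.*

*(c) If $\|u\|=1$, there are tree projectors $\Pi_1,\dots,\Pi_k$ with $\Pi_ju=0$ and $\sum_j\Pi_j\ge I-uu^{\mathsf T}$.*

*Proof.* (a) For $k=0$ we have $pq=0$. Take $\Pi=1$ if $p\ne0$ and $\Pi=0$ otherwise.

For $k>0$, let $p_\theta,q_\theta$ be the contractions of the first qubit with $(\cos\theta,\sin\theta)$. Then

$$\langle p_\theta,q_\theta\rangle+\langle p_{\theta+\pi/2},q_{\theta+\pi/2}\rangle=\langle p,q\rangle=0.$$

By continuity, both terms vanish at some $\theta$. Use this basis on the first qubit and apply induction in both branches.

(b) Let $\ell=\|v\|$. Apply (a) to the orthogonal vectors $p=\ell u+v$ and $q=\ell u-v$, and take $T=\ell(2\Pi-I)$.

(c) The case $k=0$ is trivial. Write $u=a_0|0\rangle u_0+a_1|1\rangle u_1$ with unit vectors $u_b$, and set $w=-a_1|0\rangle u_0+a_0|1\rangle u_1$. Then

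$$I-uu^{\mathsf T}=ww^{\mathsf T}+\sum_b|b\rangle\langle b|\otimes(I-u_bu_b^{\mathsf T}).$$

Part (a) gives $\Pi_k$ with $\Pi_ku=0$ and $\Pi_kw=w$, so $\Pi_k\ge ww^{\mathsf T}$. For $j<k$, take $\Pi_j=\sum_b|b\rangle\langle b|\otimes\Pi_j^{(b)}$, where $\Pi_j^{(b)}$ are the projectors for $u_b$ given by induction. ∎

**Lemma 3 (Hellinger stability).** *Real unit vectors $u,v$ on $k$ qubits satisfy $1-\langle u,v\rangle^2\le2^kh^2(P_u,P_v)$.*

*Proof.* Write $uu^{\mathsf T}-vv^{\mathsf T}=\tau(pp^{\mathsf T}-qq^{\mathsf T})$, with real orthonormal $p,q$ and $\tau^2=1-\langle u,v\rangle^2$. Take $\Pi$ from Lemma 2(a) and $T=2\Pi-I$. By Lemma 1 and Cauchy–Schwarz,

$$4\tau^2=\Big(\sum_s\hat T\,(P_u-P_v)\Big)^2\le h^2(P_u,P_v)\sum_s2\hat T^2(P_u+P_v)\le4\cdot2^kh^2(P_u,P_v).\qquad∎$$

**Proof of Theorem 1.** Split a snapshot as $s=(r,w)$, where $w$ lies on the support of $O$. Define

$$\rho_r=2^{-(n-k)}\langle r|\rho|r\rangle,\qquad2^{-(n-k)/2}\langle r|\phi\rangle=b_ru_r.$$

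Here $b_r\ge0$ and $u_r$ is a real unit vector, chosen arbitrarily if $b_r=0$. The operators $\rho_r$ sum to the marginal of $\rho$, and $P_\rho(r,w)=2^{-k}\langle w|\rho_r|w\rangle$.

Lemma 2 gives $T_r$ with $T_ru_r=Ou_r$, as well as projectors $\Pi_{r,j}$ for $u_r$. Set

$$f(r,w)=\hat T_r(w),\qquad g(r,w)=\sum_{j=1}^k\hat\Pi_{r,j}(w).$$

The symmetric operator $O-T_r$ annihilates $u_r$ and has norm at most 2. It therefore lies between $\pm2(I-u_ru_r^{\mathsf T})$, which gives

$$|\mathrm{Tr}(\rho O)-\mathbb E_\rho f|\le2\Lambda,\qquad\Lambda:=\sum_r\mathrm{Tr}\,\rho_r(I-u_ru_r^{\mathsf T})\le\mathbb E_\rho g.\tag{B1}$$

This proves item 1. Item 2 follows from Lemma 1.

For item 3, apply Lemma 1 to $2\Pi_{r,j}-I$ to get $|\hat\Pi_{r,j}-\frac12|\le2^{k-1}$. Thus $g$ takes values in an interval of length $k2^k$. Since $\mathbb E_\phi g=0$, the item follows.

For Eq. (1), write $2^{-(n-k)/2}\langle r|\psi\rangle=a_rv_r$ in the same way. The vectors $x_r=\sqrt{P_{v_r}}$ and $y_r=\sqrt{P_{u_r}}$ are nonnegative unit vectors. Minimizing over $b_r$ gives

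$$\|a_rx_r-b_ry_r\|^2\ge a_r^2(1-\langle x_r,y_r\rangle^2)\ge\tfrac12a_r^2\|x_r-y_r\|^2.$$

The left sides sum to $h^2(P_\psi,P_\phi)$. By Lemma 3,

$$\Lambda=\sum_ra_r^2(1-\langle u_r,v_r\rangle^2)\le2^k\sum_ra_r^2\|x_r-y_r\|^2\le2^{k+1}h^2(P_\psi,P_\phi).$$

Together with Eq. (B1), this proves Eq. (1).

Finally, $u_r$ is obtained by contracting the MPS. Each tree has $O(2^k)$ nodes, and the angle at each node solves a quadratic equation. ∎

## Appendix C: Sample complexity upper bounds

We combine Theorem 1 with a standard likelihood argument. Say that a class of real states has *size* $(A,d)$, with $A,d\ge1$, if for every $\eta\in(0,1)$ it has an $\eta$-net of at most $(A/\eta)^d$ real unit vectors. Distances are Euclidean, up to sign.

**Lemma 4 (Finite-sample MLE).** *Let $\psi$ belong to a class of size $(A,d)$, and let $\delta\le1/2$. Let $\phi$ maximize the likelihood of $N$ snapshots over the net with $\eta=\delta/(4\sqrt N)$. With probability at least $1-\delta/2$,*

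$$h^2(P_\psi,P_\phi)=O\big(d\log(AN/\delta)/N\big).$$

*The same holds for the output distributions if a known noise channel is applied to each snapshot.*

*Proof.* Choose a net point $\psi'$ within $\eta$ of $\psi$. Since $2^{-n}\sum_s|s\rangle\langle s|=I$, we have $h(P_\psi,P_{\psi'})\le\eta$. A channel cannot increase this distance. Replacing $\psi$ by $\psi'$ therefore changes the law of the dataset by at most $\sqrt N\eta=\delta/4$ in total variation.

Under $\psi'$, apply Markov's inequality to the square root of the likelihood ratio. A fixed $\phi$ has likelihood at least that of $\psi'$ with probability at most $\exp[-Nh^2(P_{\psi'},P_\phi)/2]$. A union bound over the $K\le(A/\eta)^d$ net points gives

$$h^2(P_{\psi'},P_\phi)\le2\log(4K/\delta)/N,$$

except with probability $\delta/4$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.** Consider a class of size $(A,d)$. Lemma 4 and Eq. (1) make every bias at most $\epsilon/2$ after

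$$O\!\left(\frac{2^kd}{\epsilon}\log\frac{2^kdA}{\epsilon\delta}\right)\tag{C1}$$

snapshots. Each surrogate has variance at most $2^k$. Medians of means on $O(2^k\epsilon^{-2}\log(M/\delta))$ fresh snapshots then estimate all surrogate means to error $\epsilon/2$, except with probability $\delta/2$.

It remains to bound the size of $\mathcal M_{n,\chi}$. In canonical form, padded with zeros, an MPS is a composition of $n$ real contractions, each with at most $2\chi^2$ entries. The set of such contractions has an operator-norm net of radius $\eta/(2n)$ with at most $(6n/\eta)^{2\chi^2}$ points. Replacing all tensors by net points changes the state by at most $\eta/2$, and normalizing at most doubles this error. Hence $(A,d)=(6n,2n\chi^2)$. ∎

**Proof of Corollary 1.** The admissible tuples $(H_i)$ lie in the unit ball of the norm $\max_i\|H_i\|$, in dimension at most $L4^k$. For $\nu\le1$, a maximal $\nu$-separated subset of them has at most $(3/\nu)^{L4^k}$ elements.

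If two admissible tuples are $\nu$-close, the ground state of one has excess energy at most $2L\nu$ for the other. Their ground states therefore have squared distance at most $4L\nu/\gamma$, up to sign. So the class of ground states has size $(\sqrt{12L/\gamma},\,2L4^k)$.

Estimate all Pauli strings on each support to error $\epsilon'=\gamma\epsilon/(2^{k+1}L)$. By Eq. (C1), this takes $\tilde O(L/\epsilon'+1/\epsilon'^2)$ snapshots. Output any state $\hat\psi$ of the class that agrees with these estimates to within $\epsilon'$.

The Pauli coefficients of $H_i$ have $\ell_2$ norm at most one, and hence $\ell_1$ norm at most $2^k$. Thus $\hat\psi$ has excess energy at most $2^{k+1}L\epsilon'=\gamma\epsilon$. The gap gives the claimed fidelity. ∎

## Appendix D: Sample complexity lower bound

To prove Theorem 3, we mask the state of two probe qubits by a random function of the other qubits. We encode the input of this function so that $XZ$ measurements can only sample it classically.

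Write $|a\rangle=\cos a\,|0\rangle+\sin a\,|1\rangle$ for an angle $a$. Up to sign, the $Z$ outcomes are $a=0,\pi/2$ and the $X$ outcomes are $a=\pi/4,3\pi/4$. For $y=\pm1$ and $c\in\{0,1\}$, define the two-qubit state $\beta_{y,c}$ by

$$\langle a,b|\beta_{y,c}\rangle=\tfrac1{\sqrt2}\cos\big(a+yb-\tfrac\pi8-\tfrac{c\pi}2\big).\tag{D1}$$

The vectors $\beta_{y,0},\beta_{y,1}$ are a real orthonormal basis of the span of $|00\rangle-y|11\rangle$ and $|10\rangle+y|01\rangle$. This span is the eigenspace $Y_1Y_2=y$.

If $q\le e^{m/8}$, the Gilbert–Varshamov argument gives $q$ binary words of length $m$ at pairwise distance at least $m/4$. Replace each bit $0$ by the qubit state $|\pi/8\rangle$ and each bit $1$ by $|5\pi/8\rangle$. This gives orthonormal product states $\omega_0,\dots,\omega_{q-1}$. A *register* is a block of $m$ qubits whose state is supported on their span.

**Lemma 5 (Registers appear classical).** *Dephasing one register in the basis $\{\omega_x\}$ changes the output law of any adaptive $XZ$ protocol by at most $q2^{-m/8}$ in total variation.*

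*Proof.* We may assume that the protocol is deterministic and measures all qubits. Its possible transcripts then form an orthonormal basis of product vectors $|s\rangle$ with entries in $S$. By convexity, we may take the total state to be pure, say $\sum_x\omega_x\otimes A_x$.

Fix $x\ne x'$, whose words differ in $D\ge m/4$ positions. Each such position contributes

$$|\langle s_j|\pi/8\rangle\langle s_j|5\pi/8\rangle|=1/(2\sqrt2)$$

to the cross term, for every $s_j\in S$. Let $A,A'$ be the factors of the two branches on all other qubits, and let $s'$ be the restriction of $s$ to those qubits. Summing over transcripts gives

$$\sum_s|\langle s'|A\rangle|^2=\mathrm{Tr}\big(I^{\otimes D}\otimes|A\rangle\langle A|\big)=2^D\|A_x\|^2,$$

and likewise for $A'$. By Cauchy–Schwarz, the cross term has $\ell_1$ norm at most $2^{-D/2}\|A_x\|\|A_{x'}\|$. Now sum over pairs, using $(\sum_x\|A_x\|)^2\le q$. ∎

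**Lemma 6 (Independent labels).** *Let $Q$ be a positive multiple of 4 and $B\ge20$. Draw at most $BQ/8$ independent vectors in $(\mathbb F_2^Q)^B$, each consisting of $B$ independent uniformly random standard basis vectors. They are linearly independent with probability at least $0.99$.*

*Proof.* Let $p_t$ be the probability that $t$ random standard basis vectors of $\mathbb F_2^Q$ sum to zero. It vanishes for odd $t$. For even $t$, a union bound over pairings gives $p_t\le(t/Q)^{t/2}$. The Fourier formula

$$p_t=2^{-Q}\sum_{u\in\mathbb F_2^Q}(1-2|u|/Q)^t$$

shows that $p_t$ is nonincreasing over even $t$. Thus $p_t\le2^{-Q/4}$ for $t\ge Q/2$.

A given set of $t$ of our vectors sums to zero with probability $p_t^B$. All sets with $t\ge Q/2$ together contribute at most $2^{BQ/8}2^{-BQ/4}\le2^{-10}$. The sets of a given size $2\le t<Q/2$ contribute at most

$$\left[\frac{eBQ}{8t}\Big(\frac tQ\Big)^{B/2}\right]^t\le\left[\frac{eB}8\,2^{1-B/2}\right]^t\le0.014^{\,t}.$$

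The total is below $0.01$. ∎

**Proof of Theorem 3.** Let $q$ be the largest power of two with $2q+1\le\chi$, so that $q\ge\max(2,\chi/4)$. Set

$$Q=q^2,\qquad m=\lceil8\log_2(n^2\chi^3/\epsilon)\rceil,\qquad B=\Big\lfloor\frac{n-2-m}{2m}\Big\rfloor.$$

For small enough $c$, we have $B\ge20$ and $B=\Omega(n/m)$.

*The states.* Choose a uniform sign $y$ and independent uniform tables $F_i:\{0,\dots,q-1\}^2\to\mathbb F_2$. Put $F(x)=\sum_{i=1}^BF_i(x_{2i-1},x_{2i})$. Using two probe qubits, one flag register, and $2B$ further registers, define

$$\psi_{y,F}=\sqrt{1-2\epsilon}\,|00\rangle\otimes\omega_0^{\otimes(2B+1)}+\sqrt{2\epsilon}\,q^{-B}\sum_x\beta_{y,F(x)}\otimes\omega_1\otimes\omega_{x_1}\otimes\cdots\otimes\omega_{x_{2B}}.$$

Any remaining qubits are in the state $|0\rangle$. This state is real and has $\langle Y_1Y_2\rangle=2\epsilon y$, so a successful estimate reveals $y$.

*Bond dimension.* Consider the second branch and a cut inside, or at the right end of, the register holding $x_j$. Fix $x_j$. Then $F$ is the sum of a function of the other symbols to the left and a function of those to the right. Fixing also the value of the latter function expresses the branch as a sum of at most $2q$ products across the cut. Earlier cuts have rank at most 2. The first branch adds one, so $\psi_{y,F}\in\mathcal M_{n,\chi}$.

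*Indistinguishability.* Suppose $N\le BQ/(160\epsilon)$. By Lemma 5, dephasing all registers in all copies changes the output law by at most

$$N(2B+1)q2^{-m/8}\le1/160.$$

After dephasing, each copy is flagged with probability $2\epsilon$. A flagged copy carries a uniform $x$ and the probe state $\beta_{y,F(x)}$. An unflagged copy is independent of $y$ and $F$.

By Markov's inequality, at most $BQ/8$ copies are flagged with probability at least $0.9$. Each label $F(x)$ is a linear form in the table entries, with coefficient vector as in Lemma 6. Hence these forms are linearly independent with probability at least $0.89$.

Condition on flags and strings $x$ for which this happens. The labels are then independent uniform bits. The flagged probes are therefore in a product of states $(I+yY_1Y_2)/4$, whose $XZ$ statistics do not depend on $y$. The protocol guesses $y$ with probability at most

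$$\tfrac12+\tfrac{0.11}2+\tfrac1{160}<\tfrac23.$$

Thus $N>BQ/(160\epsilon)$, which gives the first term.

For the second term, consider $\cos\theta|00\rangle\pm\sin\theta|11\rangle$ with $\sin2\theta=2\epsilon$. These states have $\langle Y_1Y_2\rangle=\mp2\epsilon$ and squared overlap $1-4\epsilon^2$. Their $N$-fold tensor powers have trace distance at most $2\epsilon\sqrt N$. Distinguishing them therefore requires $N\ge1/(36\epsilon^2)$. ∎

## Appendix E: Computational hardness

Both parts of Theorem 4 simulate measurements using LPN samples. For part (a) we use the standard reduction from search to decision [19]. It states that a polynomial-time algorithm distinguishing LPN samples from uniformly random pairs with nonnegligible advantage yields one that recovers the secret with nonnegligible probability.

**Proof of Theorem 4(a).** Use registers with $q=2$ and codewords $0^\kappa,1^\kappa$. On $n=2+\kappa^2$ qubits, consider

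$$2^{-\kappa/2}\sum_{x\in\mathbb F_2^\kappa}\beta_{y,\sigma\cdot x}\otimes\omega_{x_1}\otimes\cdots\otimes\omega_{x_\kappa}.$$

This state has $\langle Y_1Y_2\rangle=y$. It lies in $\mathcal M_{n,4}$ by the argument of Appendix D. For polynomially many copies, Lemma 5 lets us dephase all registers at a cost of $2^{-\Omega(\kappa)}$.

The reduction chooses $y$ uniformly and uses one input pair $(x,\tilde c)$ per copy. It answers measurements of the registers using the known product states $\omega_{x_i}$. It answers measurements of the probes according to

$$\Pr(a,b)=\tfrac14\Big[1+(-1)^{\tilde c}\sqrt2\cos\big(2a+2yb-\tfrac\pi4\big)\Big].\tag{E1}$$

The cosine is $\pm1/\sqrt2$ and changes sign when either outcome is flipped. So for each choice of bases, Eq. (E1) is a distribution with uniform marginals. It can therefore be sampled in either order, with adaptively chosen bases.

Suppose the inputs are LPN samples with $p=\sin^2(\pi/8)$. Then $\mathbb E(-1)^e=1/\sqrt2$, and averaging Eq. (E1) gives the square of Eq. (D1) with $c=\sigma\cdot x$. The protocol thus recovers $y$ with probability at least $2/3-o(1)$.

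If the labels $\tilde c$ are uniform instead, the transcript is independent of $y$. Checking whether the protocol recovers $y$ therefore distinguishes the two cases with constant advantage. ∎

**Proof of Theorem 4(b).** The operators $K_j=Y_{j-1}Z_jY_{j+1}$ are real and commute. They are independent, because $Y_j$ anticommutes only with $K_j$. Their joint eigenstate with eigenvalues $(-1)^{z_j}$ has projector

$$2^{-n}\sum_{c\in\mathbb F_2^n}(-1)^{z\cdot c}\prod_jK_j^{c_j}.\tag{E2}$$

It is a ring cluster state up to single-qubit unitaries, so its Schmidt ranks are at most 4. Applying $R$ gives the ground state of $H_z$.

*Step 1: A snapshot depends on two parities of $z$.* Let $t_j=0$ denote the $Z$ basis and $t_j=1$ the $X$ basis. First measure qubits $3,\dots,n$, obtaining outcomes $b$.

At site $j$, the term $c$ of Eq. (E2) is proportional to $Z^{c_j}Y^{c_{j-1}+c_{j+1}}$. This term survives the measurement exactly when

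$$c_{j+1}=c_{j-1}+t_jc_j\qquad(3\le j\le n),$$

where $c_{n+1}=c_1$. The solutions are $c_j=\mu\cdot v_j$ for $\mu\in\mathbb F_2^2$, where

$$v_2=(1,0),\qquad v_3=(0,1),\qquad v_{j+1}=v_{j-1}+t_jv_j,\qquad v_1:=v_{n+1}.$$

A solution acting trivially on qubits 1 and 2 has $c_1=c_2=c_3=0$, and hence $\mu=0$. Taking the trace shows that $b$ is uniform.

Before $R$ is applied, the conditional state of qubits 1 and 2 is a pure stabilizer state. It is efficiently computable from $t$, $b$, and

$$w=\sum_jz_jv_j\in\mathbb F_2^2.$$

All four values of $w$ occur for suitable $z$.

*Step 2: Noisy parities suffice.* There are finitely many two-qubit stabilizer states $\Phi$. For each $\Phi$ and $s\in S^2$, the amplitude $\langle s|R|\Phi\rangle$ is a trigonometric polynomial in the two rotation angles. It is not identically zero, since real product vectors span the space. Fix angles with rational sines and cosines at which none of these amplitudes vanishes.

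Given $t$ and $b$, let $G$ be the $4\times4$ stochastic matrix that maps $w$ to the two remaining outcomes. Its entries are bounded below by an absolute positive constant.

Let $\mathsf N_p$ be the stochastic matrix that flips two bits independently with probability $p$. The rows of $G'=\mathsf N_p^{-1}G$ sum to one. For a sufficiently small absolute constant $p>0$, the entries of $G'$ are also nonnegative. Since $\mathsf N_pG'=G$, applying $G'$ to a noisy copy of $w$ reproduces the outcomes exactly.

*Step 3: Embedding LPN.* Take $n=3+\kappa^2$ and divide the sites $4,\dots,n$ into consecutive blocks $J_1,\dots,J_\kappa$ of length $\kappa$. Set $z_1=z_2=z_3=0$, and $z_j=\sigma_i$ for $j\in J_i$. Then

$$w=\sum_i\sigma_iA_i,\qquad A_i=\sum_{j\in J_i}v_j.$$

Consecutive vectors $v_{j-1},v_j$ always form a basis. So for uniform $t$, the sequence $(v_j)$ is a simple random walk on the three nonzero vectors of $\mathbb F_2^2$. Its transition matrix $\mathsf P$ is symmetric, with eigenvalues $1,-\frac12,-\frac12$.

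A nontrivial character of $\mathbb F_2^2$ defines a diagonal matrix $\mathsf D$ with entries $1,-1,-1$ in some order. Conditional on the walk before $J_i$, the expectation of this character at $A_i$ is an entry of $(\mathsf{PD})^\kappa\mathbf 1$. The matrix $\mathsf P$ preserves the norm only of constant vectors, and $\mathsf D\mathbf 1$ is not constant. Hence $\|\mathsf{PDP}\|<1$. It follows that $A_i$ is conditionally uniform up to an error $2^{-\Omega(\kappa)}$.

Now take two LPN samples with inputs $x,x'$. Generate the walk block by block, conditioning on $A_i=(x_i,x_i')$ by rejection sampling with at most $\kappa$ attempts per block. This determines $t_3,\dots,t_{n-1}$. Choose $t_1,t_2,t_n$ and $b$ uniformly.

The resulting $t$ is within $2^{-\Omega(\kappa)}$ of uniform and is independent of the noise bits. Moreover, $w=(\sigma\cdot x,\sigma\cdot x')$, so the two LPN labels are a noisy copy of $w$. Step 2 completes the snapshot.

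We can thus simulate polynomially many snapshots with negligible error. An algorithm that finds $z$ would recover $\sigma$. ∎

## Appendix F: Measurement noise

The lower bound in Theorem 5 uses states whose only visible correlation involves all $n$ outcomes. The upper bound inverts the noise.

**Proof of Theorem 5.** For $y\in\{\pm1\}^n$, let

$$\Gamma_y=\sqrt2\,\mathrm{Re}\Big[e^{-i\pi/8}\bigotimes_j\frac{|0\rangle+iy_j|1\rangle}{\sqrt2}\Big].$$

This state lies in $\mathcal M_{n,2}$ and has $\langle Y_1Y_2\rangle=y_1y_2$. In the angle notation of Appendix D, its snapshot distribution is $4^{-n}[1+C_y(a)]$, where

$$C_y(a)=\cos\Big(2\sum_jy_ja_j-\frac\pi4\Big)=\pm\frac1{\sqrt2}.$$

Every bit flip reverses the sign of $C_y$, so the noisy distribution is $4^{-n}[1+\lambda C_y(a)]$. Any two such distributions satisfy

$$h^2\le2-2\sqrt{1-\lambda^2/2}\le\lambda^2.$$

Distinguishing two states with opposite values of $y_1y_2$ therefore requires $\sqrt N\lambda\ge1/3$.

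For the upper bound, denote noisy distributions by $P^\xi$. The inverse of one bit-flip channel has $\ell_1$ operator norm $(1-2\xi)^{-1}$. Hence

$$\mathrm{TV}(P_\psi,P_\phi)\le\lambda^{-1}\,\mathrm{TV}(P^\xi_\psi,P^\xi_\phi)\le\lambda^{-1}h(P^\xi_\psi,P^\xi_\phi).$$

By Lemma 4, $O(\lambda^{-2}n\chi^2\log(n\chi/\lambda))$ snapshots make the right side at most $1/48$ with probability at least $2/3$. Equation (2) with $k=2$ then shows that $\langle\phi|Y_1Y_2|\phi\rangle$ has error at most $1/2$. ∎
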